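\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\rH}{\widetilde{H}}

\title{Optimal Core Reduction for Persistence Diagrams of Networks: ReefTDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent homology is expensive on large networks, so one would like to shrink the graph before computing it. The CoralTDA theorem of Akcora, Kantarcioglu, Gel and Coskunuzer does this for all filtering functions at once: the $k^{th}$ persistence diagram is determined by the $(k+1)$-core. This rule, like the more recent ones based on the homology of links, gives only a sufficient condition for deleting a vertex.

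We give a necessary and sufficient condition. For every $k\geq 1$, we identify the unique smallest induced subgraph that has the same $k^{th}$ persistence diagram as the original graph for every filtering function. This subgraph, the \emph{$k$-reef}, also retains all higher diagrams. It lies in the $2k$-core, and it can have bounded size in arbitrarily large graphs where the degree, domination and link tests delete nothing. We then compute the reef in polynomial time for each fixed $k$. In contrast, it is NP-hard to minimize the number of edges, or the number of vertices for one given filtering function.
\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes a network through the components, loops and cavities that appear and disappear as its vertices are added in the order given by a filtering function. Persistent homology (PH) records these events in persistence diagrams~\cite{edelsbrunner}. The cost of the computation is governed by the number of cliques, which can be very large. In graph learning this cost is often paid many times on the same graph, because several filtering functions are compared or the function itself is learned~\cite{hofer}.

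A reduction that is valid for \emph{every} filtering function needs to be computed only once. Akcora, Kantarcioglu, Gel and Coskunuzer~\cite{coral} gave such a reduction, CoralTDA. They proved that
$$PD_j(\CG,f)=PD_j(\CG^{k+1},f)\qquad\text{for all $f$ and all $j\geq k$,}$$
where $\CG^{k+1}$ is the $(k+1)$-core of the graph $\CG$. In this paper, we determine the best possible theorem of this form for each individual graph, and we show how to compute the subgraph that attains it.

\vskip3pt
\noindent{\bf Reef Reduction:} We single out certain \emph{$k$-critical} cliques, each recognized by a rank computation, and we let the $k$-reef $\RR_k(\CG)$ be the subgraph induced by their union. The reef can replace the $(k+1)$-core in the identity above. Conversely, every graph that can replace the $(k+1)$-core contains all vertices of the reef, even if its edges may be chosen freely (Theorem~\ref{thm:reef}).

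\vskip3pt
\noindent{\bf ReefTDA Algorithm:} There are exponentially many possible sublevel sets, and there can be exponentially many cliques. We show that a short list of cliques is enough to decide whether a vertex belongs to the reef. The resulting algorithm is deterministic, and its running time is polynomial in the size of the boundary matrices used to compute a single $k^{th}$ persistence diagram (Theorem~\ref{thm:alg}).

\medskip
\noindent{\bf Our contributions are the following:}
\begin{itemize}
\item We characterize the vertices that can be deleted without changing the $k^{th}$ persistence diagram of any filtering function. All of them can be deleted together.
\item We find these vertices in time $n^{O(k)}$ in a graph of order $n$. Under the Exponential Time Hypothesis, the exponent cannot be $o(k)$.
\item We construct graphs on which the gain over CoralTDA, PrunIT, edge collapses and exact homological trimming is unbounded (Theorem~\ref{thm:gap}).
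\item We prove that two natural ways of asking for a still smaller graph lead to NP-hard problems for every fixed $k\geq 1$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Exact reductions for PH come in two kinds. In the first, \emph{the filtration is given}. Discrete Morse theory~\cite{mischaikow}, strong collapses~\cite{strong}, edge collapses~\cite{edge}, the cores of M\'emoli and Okutan~\cite{memoli} and the PrunIT algorithm~\cite{coral} are of this kind. The most general link test that we know is Pritam's homological trimming~\cite{pritam}, which contains the domination tests. To preserve the $k^{th}$ diagram, it deletes a vertex or edge $\gamma$ whose link has no reduced homology in dimensions $k-\dim\gamma-1$ and $k-\dim\gamma$ from the time $\gamma$ enters. Pritam points out that such conditions are not necessary. Collapses are also used to coarsen a graph without a filtration while keeping its homotopy type~\cite{wu}.

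In the second kind, \emph{the filtration is arbitrary}. Here CoralTDA~\cite{coral} is the closest work to ours. The degree bound $2k$ for minimal $k$-cycles in clique complexes is due to Kahle~\cite{kahle}, so the step from the $(k+1)$-core to the $2k$-core should be credited to his argument. In commutative algebra, Bigdeli, Yazdan Pour and Zaare-Nahandi~\cite{bigdeli} proved a sufficient condition of a similar nature: deleting a simplicial element of a clutter preserves the nonlinear strands of the Betti table. To our knowledge, an exact criterion and a polynomial time algorithm for the optimal reduction have not appeared before.

Our proofs use the theory of Leray complexes. Lemma~\ref{lem:basic} collects known facts from~\cite{kahle,kalai}. Lemma~\ref{lem:count} combines Hochster's formula with the standard hyperplane section argument for local cohomology~\cite{bruns}. Lemma~\ref{lem:generate} belongs to the study of subadditivity of syzygies by Herzog and Srinivasan~\cite{herzog} and by Faridi and Shahada~\cite[Question 2.3]{faridi}. We prove the form that we need and do not claim it as new.

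\section{Persistent Homology}
\label{sec:background}

Let $\CG=(\V,\E)$ be a finite simple graph with $n$ vertices, and fix a coefficient field $\F$. We regard cliques as vertex sets, and the empty set is a clique. The \emph{clique complex} has the cliques as its simplices. For $W\subset\V$, we write $\CG[W]$ for the induced subgraph, $\rH_j(W)$ for the reduced homology of its clique complex, and $\beta_j(W)=\dim\rH_j(W)$. Thus $\rH_{-1}(W)\neq0$ exactly when $W=\emptyset$. Maps between these groups in the same dimension are induced by inclusion. We abbreviate $W\cup\{v\}$ and $W\setminus\{v\}$ to $W+v$ and $W-v$.

A filtering function $f:\V\to\R$ has sublevel sets $\V_t=\{v\mid f(v)\leq t\}$. For $k\geq1$, the persistence module $\{\rH_k(\V_t)\}_{t\in\R}$ decomposes into intervals $[b,d)$ with $b<d\leq\infty$. The multiset of the pairs $(b,d)$ is the persistence diagram $PD_k(\CG,f)$. As in~\cite{coral}, a reduced graph is filtered by the restriction of the original $f$. Superlevel filtrations and coarser threshold sets are covered by negating or rounding $f$.

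The \emph{link} $L(\tau)$ of a clique $\tau$ is the set of vertices outside $\tau$ that are adjacent to every vertex of $\tau$. In particular, $L(v)$ is the set of neighbors of $v$, and $L(\emptyset)=\V$. Adding a vertex $v\notin W$ to $W$ attaches a cone over $W\cap L(v)$. This gives the exact sequence
\begin{equation}\label{eq:les}
\cdots\to\rH_j(W\cap L(v))\to\rH_j(W)\to\rH_j(W+v)\to\rH_{j-1}(W\cap L(v))\to\rH_{j-1}(W)\to\cdots
\end{equation}
A set $S\subset\V$ is \emph{$k$-Leray} if $\rH_j(T)=0$ for all $T\subset S$ and all $j\geq k$.

The \emph{$r$-core} $\CG^r$ is the largest subgraph with minimum degree at least $r$. The \emph{octahedron} $O_k$ is the complete multipartite graph with $k+1$ parts of size two, and $O_{-1}$ has no vertices. The clique complex of $O_k$ is a $k$-sphere. Hence, for $k\geq 1$, we have $\beta_k=1$ for $O_k$ and $\beta_k=0$ for each of its proper subgraphs.

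\section{Reef Reduction and Higher Persistence Diagrams}
\label{sec:reef}

\subsection{Critical Cliques}

By (\ref{eq:les}), a vertex $v$ has no effect on $\rH_k$ if the relevant part of its link has no homology in dimensions $k$ and $k-1$. The link tests rest on this fact. However, a $(k-1)$-class of the link produces a $k$-class only if it bounds in the rest of the graph. An exact test must therefore look outside the link. It must also look at larger cliques than $\{v\}$.

\begin{definition}\label{def:reef}
Let $k\geq1$. A nonempty clique $\tau$ of $\CG$ is \emph{$k$-critical} if
$$\rH_k(L(\tau))\neq0\qquad\text{or}\qquad \rH_{k-1}(L(\tau))\to\rH_{k-1}(\V\setminus\tau)\ \text{ is not injective.}$$
The \emph{$k$-reef} $\RR_k(\CG)$ is the subgraph induced by the union of all $k$-critical cliques.
\end{definition}

For example, join every vertex of a $4$-cycle to a nonempty clique $K$, and let $v$ lie on the cycle. The link of $v$ is a cone, so $\{v\}$ is not $1$-critical. The link of $K+v$ consists of two nonadjacent vertices, which are connected by a path avoiding $K+v$. Hence $K+v$ is $1$-critical, and it is the only such clique containing $v$. This shows that we cannot restrict attention to cliques of bounded size.

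\begin{lemma}[Deletion Criterion]\label{lem:criterion}
Let $k\geq1$ and $v\in\V$. The following are equivalent.
\begin{enumerate}
\item[(i)] The vertex $v$ lies in no $k$-critical clique.
\item[(ii)] The map $\rH_j(W)\to\rH_j(W+v)$ is an isomorphism for all $W\subset\V-v$ and all $j\geq k$.
\item[(iii)] $\beta_k(W)=\beta_k(W+v)$ for all $W\subset\V-v$.
\end{enumerate}
When they hold, $L(v)$ is $k$-Leray.
\end{lemma}

\noindent{\em Outline of the proof:} The main implication is from (i) to (ii). One first checks that $L(v)$ is $k$-Leray. If (ii) fails, then a nonzero $(k-1)$-class of $W\cap L(v)$ bounds in $W$. We add neighbors of $v$ to $W\cap L(v)$ for as long as this class survives. The Leray property forces the neighbors left over to form a clique $\sigma$, and it moves the class into the link of $\sigma+v$. Then $\sigma+v$ is critical. The details are in Appendix~\ref{sec:proof_reef}.

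\subsection{Reef Reduction}

We can now state our main result.

\begin{theorem}\label{thm:reef}
Let $\CG=(\V,\E)$ be a graph, and let $k\geq1$.
\begin{enumerate}
\item[(a)] For every $f:\V\to\R$ and every $j\geq k$,
$$PD_j(\CG,f)=PD_j(\RR_k(\CG),f).$$
The same is true for every induced subgraph that contains $\RR_k(\CG)$.
\item[(b)] Let $\HH$ be any graph on a vertex set $U\subset\V$. If $PD_k(\CG,f)=PD_k(\HH,f)$ for every $f:\V\to\{0,1\}$, then $U$ contains all vertices of $\RR_k(\CG)$.
\item[(c)] We have $\RR_k(\CG)\subset\CG^{2k}\subset\CG^{k+1}$, and $2k$ cannot be replaced by $2k+1$.
\end{enumerate}
\end{theorem}

\noindent{\em Outline of the proof:} Condition (ii) of Lemma~\ref{lem:criterion} holds for all $W$, so the vertices outside the reef can be removed one after another from each sublevel set. Every $W$ is a sublevel set of a function with values in $\{0,1\}$, so condition (iii) gives (b). It follows that the reef is its own reef, and this forces its minimum degree to be at least $2k$. See Appendix~\ref{sec:proof_reef}.

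\begin{remark} [Approximate Diagrams]
Allowing a small error does not allow further deletions. For $f:\V\to\{0,1\}$, the diagrams contain only the points $(0,1)$, $(0,\infty)$ and $(1,\infty)$. So if $\HH$ misses a vertex of the reef, then for some such $f$ the bottleneck error is at least $1/2$.
\end{remark}

\begin{remark}[The First Reef]\label{rem:first}
Call an induced cycle of length at least four \emph{chordless}. Then $\RR_1(\CG)$ consists of the vertices that lie on a chordless cycle or are adjacent to all vertices of one. Such a vertex clearly violates (iii). Let $v$ be any other vertex, and let $W\subset\V-v$. Chords split every cycle in $W\cap L(v)$ into triangles, so $\rH_1(W\cap L(v))=0$. The map $\rH_0(W\cap L(v))\to\rH_0(W)$ is injective, since a shortest path in $W$ joining different components of $W\cap L(v)$ would form a chordless cycle with $v$. Now (\ref{eq:les}) gives (iii).
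\end{remark}

\section{ReefTDA Algorithm}
\label{sec:alg}

Definition~\ref{def:reef} involves all cliques of $\CG$, so it does not yet give an efficient algorithm. For a vertex $v$ and $j\geq-1$, let
$$\A_j(v)=\{\tau\mid \tau\text{ is a clique},\ v\in\tau,\ \rH_j(L(\tau))\neq0\}.$$
The set $\A_{-1}(v)$ consists of the maximal cliques containing $v$. Every $k$-critical clique containing $v$ belongs to $\A_{k-1}(v)\cup\A_k(v)$. These lists may be exponentially long. We show that they are short whenever $v$ can be deleted, so a long list is itself a certificate that $v$ must be kept.

Let $s$ be the number of cliques of $\CG$ with at most $k+2$ vertices. These are the simplices from which the standard algorithm computes $PD_k$. Running times count operations in $\F$ at unit cost.

\begin{theorem}\label{thm:alg}
For every graph $\CG$ and every $k\geq 1$, the ReefTDA algorithm computes $\RR_k(\CG)$ in time $\mathcal{O}(k\,16^k s^5)$. Consequently, the reef can be computed in time $s^{O(1)}\leq n^{O(k)}$, where the exponent of $s$ does not depend on $k$.

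If $k$ and the maximum degree are bounded, then the reef can be computed by one Gaussian elimination on each of the boundary matrices $\partial_k$ and $\partial_{k+1}$, followed by $\mathcal{O}(n^2)$ operations.
\end{theorem}

\noindent{\em Outline of the proof:} Let $s_v$ be the number of cliques that contain $v$ and have at most $k+1$ vertices. If $L(v)$ is $k$-Leray, then the lists $\A_j(v)$ have at most $4^ks_v$ entries in total. We obtain this bound by evaluating the Hilbert series of local cohomology at $t=2$. Moreover, every member of $\A_j(v)$ is the intersection of a member of $\A_{j-1}(v)$ with a maximal clique. So we can generate the lists in order, and stop if they exceed the bound. The pseudocode is in Appendix~\ref{sec:pseudo}, and the proof is in Appendix~\ref{sec:proof_alg}.

\subsection*{Combining ReefTDA with Other Reductions}

By Theorem~\ref{thm:reef}, the graphs $\CG$ and $\CG^{2k}$ have the same reef, so one may first pass to the $2k$-core in linear time. Once a particular $f$ is chosen, reductions that use $f$ may delete more. For instance, if PrunIT reduces $(\CG,f)$ to $\CG'$, then
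$$PD_k(\CG,f)=PD_k(\RR_k(\CG'),f).$$
The graph on the right is always contained in $(\CG')^{k+1}$, which is the output of the combined method in~\cite{coral}.

\section{Examples and Discussion}
\label{sec:discussion}

\subsection{Comparison with Link-Based Reductions}

The next result shows that the information outside the link can account for almost the whole graph.

\begin{theorem}\label{thm:gap}
For every $k\geq1$, there are arbitrarily large graphs $\CG$ such that $\rH_{k-|\tau|}(L(\tau))\neq0$ for every nonempty clique $\tau$, while $\RR_k(\CG)$ is nonempty and has order bounded in terms of $k$ alone.
\end{theorem}

In these graphs, every degree is at least $2k$ by Lemma~\ref{lem:basic}(a), so CoralTDA deletes nothing. No link is a cone, so no vertex or edge is dominated. The exact test of~\cite{pritam} in dimension $k$ fails for every vertex and edge at the last step of the filtration, whatever $f$ is.

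\subsection{Limits of Further Reduction}

The reef minimizes the number of vertices while serving all filtering functions. One could instead fix the function, or count edges. Either change makes the problem hard. We also show that the exponent in Theorem~\ref{thm:alg} has the right order.

\begin{theorem}\label{thm:hard}
For every fixed $k\geq1$, the following two problems are NP-hard.
\begin{enumerate}
\item[(a)] Given $\CG$ and $f$, find a smallest $U\subset\V$ with $PD_k(\CG[U],f)=PD_k(\CG,f)$.
\item[(b)] Given $\CG$, find a subgraph $\HH$ with the fewest edges such that $PD_k(\HH,f)=PD_k(\CG,f)$ for all $f$.
\end{enumerate}
Moreover, unless the Exponential Time Hypothesis fails, no algorithm decides whether $\RR_k(\CG)$ is empty in time $g(k)\,n^{o(k)}$ for a computable function $g$.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:proof_limits}.

\section{Conclusion}

We have replaced the $(k+1)$-core in the CoralTDA theorem by the smallest induced subgraph for which the theorem is true, and we have shown that this subgraph can be found in polynomial time for each fixed $k$. Our results are theoretical, and we report no experiments. In general, our time bound is larger than the cost of one persistence computation, so the method is intended for graphs on which many filtering functions are evaluated. For bounded degrees, the reef costs no more than the cubic bound for the standard PH algorithm. We do not know whether this holds for all graphs.

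\clearpage
\appendix
\noindent{\huge\textbf{Appendix}}

\section{Algorithm}
\label{sec:pseudo}

Algorithm~\ref{alg:reef} treats the vertices independently, so its outer loop can be run in parallel. The lists are built one entry at a time and without repetitions. The following \emph{stopping rule} applies in lines 3--6: as soon as the lists for $v$ have more than $4^ks_v$ entries in total, add $v$ to $U$ and move to the next vertex.

\begin{algorithm}[ht]
\caption{ReefTDA}
\label{alg:reef}
\textbf{Input:} $\CG=(\V,\E)$ and $k\geq1$\\
\textbf{Output:} $\RR_k(\CG)$
\begin{algorithmic}[1]
\STATE $U=\emptyset$
\FOR{$v\in\V$}
\STATE $\A_{-1}=$ the maximal cliques containing $v$
\FOR{$j=0,\dots,k$}
\STATE $\A_j=\{\rho\cap F\mid \rho\in\A_{j-1},\ F\in\A_{-1},\ \rH_j(L(\rho\cap F))\neq0\}$
\ENDFOR
\IF{$\A_k\neq\emptyset$}
\STATE add $v$ to $U$
\ELSIF{$\rH_{k-1}(L(\tau))\to\rH_{k-1}(\V\setminus\tau)$ is not injective for some $\tau\in\A_{k-1}$}
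\STATE add $v$ to $U$
\ENDIF
\ENDFOR
\RETURN $\CG[U]$
\end{algorithmic}
\end{algorithm}

\section{Proofs of the Theorems}

\subsection{Proof of Reef Reduction}
\label{sec:proof_reef}

We begin with two known facts~\cite{kahle,kalai}, and we include their short proofs.

\begin{lemma}\label{lem:basic}
Let $S\subset\V$.
\begin{enumerate}
\item[(a)] If $j\geq0$ and $\rH_j(S)\neq0$, then $|S|\geq2j+2$, and $\rH_{j-1}(T)\neq0$ for some $T\subset S$. In particular, a set is $k$-Leray as soon as $\rH_k$ vanishes on all its subsets.
\item[(b)] If $j\geq-1$, $T\subset S$ and $\rH_j(T)\neq0$, then there is a clique $\sigma\subset S\setminus T$ with $\rH_j(S\cap L(\sigma))\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $S$ is minimal with $\rH_j(S)\neq0$. Pick $v\in S$, and let $T=S\cap L(v)$. Since $\rH_j(S-v)=0$, sequence (\ref{eq:les}) gives $\rH_{j-1}(T)\neq0$. The clique complex of $S$ is not a cone, so $v$ has a non-neighbor in $S-v$, and $|S|\geq|T|+2$. Finally, $|T|\geq2j$. This is trivial for $j=0$ and follows by induction for $j>0$.

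(b) We use induction on $|S\setminus T|$. If $S=T$, take $\sigma=\emptyset$. Otherwise, pick $x\in S\setminus T$. By (\ref{eq:les}), either $\rH_j(T+x)\neq0$ or $\rH_j(T\cap L(x))\neq0$. In the first case, apply the induction hypothesis to $T+x\subset S$. In the second case, apply it to $T\cap L(x)\subset S\cap L(x)$, and add $x$ to the resulting clique.
\end{proof}

The next lemma explains why only complements of cliques have to be tested.

\begin{lemma}\label{lem:key}
Let $k\geq 1$, let $S$ be $k$-Leray, let $T\subset S$, and put $\sigma=S\setminus T$. Let $K(S,T)$ be the space of classes in $\rH_{k-1}(T)$ that vanish in $\rH_{k-1}(T+y)$ for every $y\in\sigma$.
\begin{enumerate}
\item[(a)] If $\sigma$ is not a clique, then $K(S,T)=0$.
\item[(b)] If $\sigma$ is a clique, then $\rH_{k-1}(T\cap L(\sigma))\to\rH_{k-1}(T)$ is injective with image $K(S,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
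The case $\sigma=\emptyset$ is trivial. Let $x\in\sigma$, and put $S'=S\cap L(x)$ and $T'=T\cap L(x)$. For every $W\subset S-x$ we have $\rH_k(W+x)=0$. Hence (\ref{eq:les}) gives the exact sequence
\begin{equation}\label{eq:short}
0\to\rH_{k-1}(W\cap L(x))\to\rH_{k-1}(W)\to\rH_{k-1}(W+x).
\end{equation}
Take $W=T$. We see that a class $z\in\rH_{k-1}(T)$ vanishes in $T+x$ if and only if it is the image of a class $z'\in\rH_{k-1}(T')$, and that $z'$ is then unique. Next take $W=T+y$ with $y\in\sigma-x$. For such a pair $z,z'$, the injectivity in (\ref{eq:short}) shows that
\begin{equation}\label{eq:iff}
z\text{ vanishes in }T+y\quad\Longleftrightarrow\quad z'\text{ vanishes in }(T+y)\cap L(x).
\end{equation}

If $\sigma$ is not a clique, choose $x$ and $y$ nonadjacent. Then $(T+y)\cap L(x)=T'$. So (\ref{eq:iff}) gives $z'=0$ for every $z\in K(S,T)$, which proves (a).

If $\sigma$ is a clique, then $S'\setminus T'=\sigma-x$, and $(T+y)\cap L(x)=T'+y$ for all $y\in\sigma-x$. By (\ref{eq:iff}), inclusion maps $K(S',T')$ isomorphically onto $K(S,T)$. The set $S'$ is $k$-Leray, and $T'\cap L(\sigma-x)=T\cap L(\sigma)$. Hence (b) follows by induction on $|\sigma|$.
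\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Clearly (ii) implies (iii).

Assume (iii). For $W\subset L(v)$, the clique complex of $W+v$ is a cone, so $\beta_k(W)=\beta_k(W+v)=0$. By Lemma~\ref{lem:basic}(a), $L(v)$ is $k$-Leray. Let $\tau$ be a clique containing $v$. Since $L(\tau)\subset L(v)$, we have $\rH_k(L(\tau))=0$. Put $W=\V\setminus\tau$ and $T=W\cap L(v)$. As $\rH_k(T)=0$, the map $\rH_k(W)\to\rH_k(W+v)$ is injective. The two dimensions are equal, so it is also surjective. By (\ref{eq:les}), $\rH_{k-1}(T)\to\rH_{k-1}(W)$ is injective. Lemma~\ref{lem:key}(b), with $S=L(v)$ and $\sigma=\tau-v$, shows that $\rH_{k-1}(L(\tau))\to\rH_{k-1}(T)$ is injective too. Hence the composition is injective, and $\tau$ is not $k$-critical. This proves (i).

Assume (i). If $\rH_k(T)\neq0$ for some $T\subset L(v)$, then Lemma~\ref{lem:basic}(b) gives a clique $\sigma\subset L(v)$ with $\rH_k(L(\sigma+v))\neq0$, contrary to (i). So $L(v)$ is $k$-Leray by Lemma~\ref{lem:basic}(a). In view of (\ref{eq:les}), statement (ii) follows once we show that
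$$\rH_{k-1}(W\cap L(v))\to\rH_{k-1}(W)$$
is injective for every $W\subset\V-v$.

Suppose that $z\neq0$ is in the kernel. Choose a maximal set $T$ with $W\cap L(v)\subset T\subset L(v)$ such that the image $z_T\in\rH_{k-1}(T)$ of $z$ is nonzero. By maximality, $z_T\in K(L(v),T)$. By Lemma~\ref{lem:key}, the set $\tau=(L(v)\setminus T)+v$ is a clique, and $z_T$ is the image of a nonzero class $z'\in\rH_{k-1}(L(\tau))$. Both $W$ and $T$ are contained in $\V\setminus\tau$. The classes $z'$ and $z$ have the same image in $T$, and $z$ vanishes in $W$. Therefore $z'$ vanishes in $\V\setminus\tau$. Thus $\tau$ is $k$-critical, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reef}]
(a) Let $U\subset\V$ contain the vertices of the reef, and let $j\geq k$. Add the vertices of $\V_t\setminus U$ to $\V_t\cap U$ one at a time. By Lemma~\ref{lem:criterion}(ii), each step induces an isomorphism on $\rH_j$. So $\rH_j(\V_t\cap U)\to\rH_j(\V_t)$ is an isomorphism for every $t$. All maps involved are induced by inclusions, so these isomorphisms commute with the maps of the two filtrations. The persistence modules are isomorphic, and their diagrams agree.

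(b) Given $W\subset\V$, let $f$ be $0$ on $W$ and $1$ elsewhere. The number of points $(b,d)$ with $b\leq0<d$ is $\beta_k(W)$ in $PD_k(\CG,f)$. In $PD_k(\HH,f)$, it is the $k^{th}$ Betti number of the clique complex of $\HH[W\cap U]$. Hence $\beta_k(W)$ depends only on $W\cap U$. Every $v\notin U$ therefore satisfies Lemma~\ref{lem:criterion}(iii), and lies outside the reef.

(c) Let $\RR=\RR_k(\CG)$. Applying (a) twice, we see that $\RR_k(\RR)$ has the same $k^{th}$ diagram as $\CG$ for every $f$. By (b), $\RR_k(\RR)=\RR$. Thus every vertex $v$ of $\RR$ lies in a clique that is $k$-critical in $\RR$. The link of this clique in $\RR$ has nonzero homology in dimension $k-1$ or $k$. By Lemma~\ref{lem:basic}(a), it has at least $2k$ vertices, and they are all adjacent to $v$. Hence $\RR\subset\CG^{2k}$, and $\CG^{2k}\subset\CG^{k+1}$ because $2k\geq k+1$. Finally, $O_k$ is $2k$-regular, so its $(2k+1)$-core is empty. Its reef is nonempty by (a), since $\beta_k=1$ for $O_k$.
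\end{proof}

\subsection{Proof of ReefTDA}
\label{sec:proof_alg}

We first bound the length of the lists.

\begin{lemma}\label{lem:count}
Let $k\geq 1$, let $S$ be $k$-Leray, and let $c$ be the number of cliques in $S$ with at most $k$ vertices, including the empty one. Then
$$\sum_{\sigma}\ \sum_{j\geq-1}\beta_j(S\cap L(\sigma))\leq4^kc,$$
where $\sigma$ runs over all cliques in $S$.
\end{lemma}

\begin{proof}
Extending the field does not change Betti numbers, so we may assume that $\F$ is infinite. Let $P=\F[x_u\mid u\in S]$ have the standard grading, and let $\m$ be the ideal generated by the variables. Let $A$ be the quotient of $P$ by the products $x_ux_w$ over distinct nonadjacent $u,w$. This is the Stanley--Reisner ring of the clique complex of $S$. Hochster's formula for local cohomology~\cite[Theorem 5.3.8]{bruns} is the following identity of power series in $t^{-1}$:
\begin{equation}\label{eq:hochster}
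\sum_{d}\dim H^i_\m(A)_d\;t^d=\sum_\sigma\beta_{i-|\sigma|-1}(S\cap L(\sigma))\left(\frac{t^{-1}}{1-t^{-1}}\right)^{|\sigma|}.
\end{equation}
For a finitely generated graded $P$-module $M$, define
$$\lambda(M)=\sum_{i,d}2^d\dim H^i_\m(M)_d,\qquad \mu(M)=\sum_{d\leq k}2^d\dim M_d.$$
Only finitely many $H^i_\m(M)$ are nonzero. By graded local duality~\cite[Theorem 3.6.19]{bruns}, each is the graded dual of a finitely generated module. So $\dim H^i_\m(M)_d$ vanishes for large $d$ and grows at most polynomially as $d\to-\infty$. In particular, $\lambda(M)$ is finite. Setting $t=2$ in (\ref{eq:hochster}) and summing over $i$ shows that $\lambda(A)$ is the sum in the lemma.

Call $M$ \emph{$k$-regular} if $H^i_\m(M)_d=0$ whenever $i+d>k$. A clique $\sigma$ contributes to (\ref{eq:hochster}) only in degrees $d\leq-|\sigma|$. Since $S$ is $k$-Leray, it contributes only if $i-|\sigma|\leq k$. Hence $A$ is $k$-regular.

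We claim that $\lambda(M)\leq\mu(M)$ for every $k$-regular $M$, and we use induction on the Krull dimension. The submodule $M^\circ=H^0_\m(M)$ has finite length and vanishes in degrees above $k$. The quotient $M'=M/M^\circ$ has $H^0_\m(M')=0$ and $H^i_\m(M')\cong H^i_\m(M)$ for $i>0$. Therefore $M'$ is $k$-regular, and
$$\lambda(M)=\mu(M^\circ)+\lambda(M'),\qquad\mu(M)=\mu(M^\circ)+\mu(M').$$
If $M'=0$, we are done. Otherwise, $\m$ is not an associated prime of $M'$. As $\F$ is infinite, some linear form $h$ is a nonzerodivisor on $M'$. The module $M''=M'/hM'$ has smaller dimension, and there is an exact sequence
$$H^{i-1}_\m(M'')_d\to H^i_\m(M')_{d-1}\xrightarrow{\ h\ }H^i_\m(M')_d\to H^i_\m(M'')_d\to H^{i+1}_\m(M')_{d-1}.$$
The last three terms show that $M''$ is $k$-regular. The first three give
$$\dim H^i_\m(M')_{d-1}\leq\dim H^{i-1}_\m(M'')_d+\dim H^i_\m(M')_d.$$
Multiplying by $2^d$ and summing over $i$ and $d$, we get $2\lambda(M')\leq\lambda(M'')+\lambda(M')$. By the induction hypothesis, $\lambda(M')\leq\lambda(M'')\leq\mu(M'')\leq\mu(M')$. This proves the claim.

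The monomials whose support is a clique form a basis of $A$. For $1\leq d\leq k$, a nonempty clique $\sigma$ is the support of $\binom{d-1}{|\sigma|-1}\leq2^{d-1}$ monomials of degree $d$, and of none if $|\sigma|>k$. Hence
$$\lambda(A)\leq\mu(A)\leq1+c\sum_{d=1}^k2^{2d-1}=1+\tfrac23(4^k-1)c\leq4^kc.$$
\end{proof}

Next, we show how to pass from one list to the next.

\begin{lemma}\label{lem:generate}
Let $j\geq0$, let $\tau$ be a clique with $\rH_j(L(\tau))\neq0$, and let $F$ be a maximal clique containing $\tau$. Then there is a clique $\rho$ with $\rho\cap F=\tau$ and $\rH_{j-1}(L(\rho))\neq0$.
\end{lemma}

\begin{proof}
The set $F\setminus\tau$ is a clique in $L(\tau)$, so $\rH_j(F\setminus\tau)=0$. Add the other vertices of $L(\tau)$ to it one at a time. We find a set $W$ with $F\setminus\tau\subset W\subset L(\tau)$ and a vertex $u\in L(\tau)\setminus W$ such that $\rH_j(W)=0$ and $\rH_j(W+u)\neq0$. By (\ref{eq:les}), $\rH_{j-1}(W\cap L(u))\neq0$.

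Apply Lemma~\ref{lem:basic}(b) to $W\cap L(u)\subset L(\tau+u)$. It gives a clique $\sigma\subset L(\tau+u)$, disjoint from $W\cap L(u)$, such that $\rho=\tau\cup\{u\}\cup\sigma$ satisfies $\rH_{j-1}(L(\rho))\neq0$. Since $\sigma\subset L(u)$, the set $\sigma+u$ is disjoint from $W$, and hence from $F\setminus\tau$. Thus $\rho\cap F=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Correctness.} Fix $v$. By Lemma~\ref{lem:generate} and induction on $j$, each completed list $\A_j$ equals $\A_j(v)$. An unfinished list is a subset of $\A_j(v)$.

The cliques containing $v$ are the sets $\sigma+v$ with $\sigma$ a clique in $L(v)$, and $L(\sigma+v)=L(v)\cap L(\sigma)$. If $v$ is outside the reef, then $L(v)$ is $k$-Leray by Lemma~\ref{lem:criterion}. Lemma~\ref{lem:count}, with $S=L(v)$ and $c=s_v$, then gives $\sum_j|\A_j(v)|\leq4^ks_v$. So the stopping rule adds only vertices of the reef. If the rule is not triggered, then lines 7 and 9 test exactly whether $v$ lies in a $k$-critical clique.

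\emph{Running time.} The cliques with at most $k+2$ vertices can be listed by extending smaller cliques one vertex at a time. This gives the numbers $s_v$ and the boundary matrices within the stated time. The maximal cliques of a graph of order at most $n$ can be listed with delay $\mathcal{O}(n^3)$ per clique~\cite{tsukiyama,johnson}. We apply this to $\CG[L(v)]$ in line 3, and we note that $n\leq s$.

Line 5 examines at most $(4^ks_v)^2$ pairs $(\rho,F)$ over all $j$, and line 9 examines at most $4^ks_v$ cliques. Each test concerns homology of induced subgraphs in dimension at most $k$. It is carried out by Gaussian elimination on matrices with $\mathcal{O}(s)$ rows and columns, in time $\mathcal{O}(s^3)$. Since $s_v\leq s$ and $\sum_vs_v\leq(k+1)s$, the total time is $\mathcal{O}(k\,16^ks^5)$.

If $\CG$ has no clique with $k+1$ vertices, then $\beta_k$ vanishes identically and the reef is empty. Otherwise, $2^{k+1}\leq s$, so $k\,16^k\leq s^5$. This gives the bound $s^{O(1)}$, and $s\leq(n+1)^{k+2}$.

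\emph{Bounded degree.} In this case, lines 3--7 take constant time for each vertex. When line 9 is reached, $\A_k(v)$ is empty, so $L(v)$ is $k$-Leray by Lemma~\ref{lem:basic}. Replace the test in line 9 by a comparison of $\beta_k(\V\setminus\tau)$ with $\beta_k((\V\setminus\tau)+v)$. If these numbers differ, then $v$ is in the reef. If they agree, then the proof that (iii) implies (i) in Lemma~\ref{lem:criterion} shows that $\tau$ is not critical.

It remains to compute $\beta_k(W)$ for $\mathcal{O}(n)$ sets $W$, each the complement of a clique. Writing $C_j$ for chains and $Z_j$ for cycles, we have
$$\beta_k(W)=\dim Z_k(W)+\dim Z_{k+1}(W)-\dim C_{k+1}(W).$$
Compute bases of $Z_k(\V)$ and $Z_{k+1}(\V)$ once. The space $Z_j(W)$ consists of the elements of $Z_j(\V)$ whose coefficients vanish on the $\mathcal{O}(1)$ simplices not contained in $W$. Its dimension is found from the rank of an $\mathcal{O}(1)\times\mathcal{O}(n)$ matrix, in time $\mathcal{O}(n)$.
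\end{proof}

\subsection{Proofs of the Separation and Hardness Results}
\label{sec:proof_limits}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $D'$ be the disjoint union of two $4$-cycles, and let $D$ be obtained by joining them with a path of length $\ell$. Let $\Sigma$ be the boundary of a $k$-simplex, and give $X=\Sigma\times D$ the product cell structure. The barycentric subdivision of $X$ is the clique complex of its $1$-skeleton $\CG$. The order of $\CG$ tends to infinity with $\ell$.

Let $x=(p,q)$ lie in the relative interior of a simplex $\tau$ of the subdivision. The link description of local homology and the K\"unneth formula give
$$\rH_{k-|\tau|}(L(\tau))\cong H_k(X,X-x)\cong H_{k-1}(\Sigma,\Sigma-p)\otimes H_1(D,D-q).$$
This is nonzero, because $\Sigma$ is a $(k-1)$-sphere and $D$ has minimum degree two.

Let $X'=\Sigma\times D'$. By the K\"unneth formula, $H_k(X')\to H_k(X)$ is an isomorphism. As $X$ has dimension $k$, there are no nonzero $k$-boundaries, so every $k$-cycle is supported in $X'$. Hence every vertex outside $X'$ satisfies Lemma~\ref{lem:criterion}(iii). The number of vertices in $X'$ does not depend on $\ell$. The reef is nonempty because $H_k(X)\neq0$.
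\end{proof}

For the last proof, we use a consequence of the Mayer--Vietoris sequence. If $W_1\cap W_2$ is a clique, possibly empty, and no edge joins $W_1\setminus W_2$ to $W_2\setminus W_1$, then inclusion induces
\begin{equation}\label{eq:glue}
\rH_j(W_1)\oplus\rH_j(W_2)\cong\rH_j(W_1\cup W_2)\qquad\text{for }j\geq1.
\end{equation}
A graph is \emph{chordal} if it has no chordless cycle. Its induced subgraphs have $\rH_1=0$, as in Remark~\ref{rem:first}, so its vertex set is $1$-Leray by Lemma~\ref{lem:basic}(a). We write $*$ for the join of graphs.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) We reduce from Set Cover, which is NP-hard~\cite{karp}. Let $S_1,\dots,S_p$ have union $\{1,\dots,m\}$. Take disjoint copies $Q_1,\dots,Q_m$ of $O_k$ and a clique $Y=\{y_1,\dots,y_p\}$. Join $y_l$ to all of $Q_i$ whenever $i\in S_l$. Let $f$ be $0$ on the $Q_i$ and $1$ on $Y$.

Suppose that $U$ contains every $Q_i$. Then $\CG[U]$ is built from the clique $U\cap Y$ by attaching the graphs $Q_i*Y_i$ along the cliques $Y_i=\{y_l\in U\mid i\in S_l\}$. Such a piece is a cone unless $Y_i=\emptyset$. By (\ref{eq:glue}), $\beta_k(U)$ is the number of elements not covered by the sets $S_l$ with $y_l\in U$. In particular, $PD_k(\CG,f)$ consists of $m$ copies of $(0,1)$, and $\CG[U]$ has this diagram exactly when $U\cap Y$ is a cover. If $U$ misses a vertex of some $Q_i$, then fewer than $m$ classes are born at $0$. So the optimum is $(2k+2)m$ plus the size of a smallest cover.

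(b) We reduce from Minimum Fill-In: given a graph $\Gamma$ on a vertex set $Y$, find a chordal graph on $Y$ that contains $\Gamma$ and has the fewest edges. This problem is NP-hard~\cite{yannakakis}, and we may assume that $\Gamma$ is nonempty and has no isolated vertices. Start with the complete graph on $Y$. For each edge $e$ of $\Gamma$, add a new path of length three between its ends. This creates an induced $4$-cycle $Q_e$ through $e$. Call the resulting graph $\CG_0$, and let $\CG=\CG_0*O_{k-2}$.

Let $\HH\subset\CG$ preserve $PD_k$ for all $f$. As in the proof of Theorem~\ref{thm:reef}(b), $\HH$ and $\CG$ have the same $\beta_k$ on every vertex set. Each $Q_e*O_{k-2}$ is an induced copy of $O_k$ in $\CG$, so $\HH$ contains all of it. Every vertex of $\CG_0$ lies on some $Q_e$. Hence $\HH=\HH_0*O_{k-2}$, where $\HH_0\subset\CG_0$ contains every $Q_e$. In particular, $\HH_0[Y]$ contains $\Gamma$. A chordless cycle of $\HH_0[Y]$, together with $O_{k-2}$, would span a $k$-sphere in $\HH$ and a cone in $\CG$. So $\HH_0[Y]$ is chordal.

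Conversely, suppose that $\HH=\HH_0*O_{k-2}$, where $\HH_0\subset\CG_0$ contains every $Q_e$ and $\HH_0[Y]$ is chordal. Let $W_0$ be a set of vertices of $\CG_0$. By (\ref{eq:glue}), in dimensions $j\geq1$ the homology of both $\HH_0[W_0]$ and $\CG_0[W_0]$ is the direct sum of the homology of the cycles $Q_e$ contained in $W_0$. So the inclusion between them is an isomorphism in these dimensions. An induced subgraph of $O_{k-2}$ is either a cone or a copy of $O_{i-1}$ with $0\leq i\leq k-1$. Joining with it gives a cone or an $i$-fold suspension, respectively. Since $k-i\geq1$, the inclusion $\HH[W]\subset\CG[W]$ is an isomorphism on $\rH_k$ for every $W$. Thus $\HH$ preserves $PD_k$ for all $f$.

The numbers of edges of $\HH$ and $\HH_0[Y]$ differ by a constant that depends only on $\Gamma$ and $k$. This completes the reduction.

For the last statement, let $\Gamma$ be any graph. Form $\CG$ by replacing each vertex with two nonadjacent copies, where copies of distinct vertices are adjacent exactly when the originals are. If $\Gamma$ has a clique with $k+1$ vertices, then $\CG$ has an induced $O_k$, and $\RR_k(\CG)$ is nonempty by Lemma~\ref{lem:criterion}. Otherwise, $\CG$ has no such clique either, and $\RR_k(\CG)$ is empty. Under the Exponential Time Hypothesis, the existence of a clique with $k+1$ vertices cannot be decided in time $g(k)\,n^{o(k)}$~\cite{chen}.
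\end{proof}

\end{document}
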